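# The Exact Value of Unlabeled Data in Realizable Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive learner receives $m$ labeled examples together with the $u$ inputs on which it will be tested. Without assumptions on the input distribution, these inputs are known to improve the realizable minimax risk by at most a constant factor. We determine exactly what they can be worth.

We show that the minimax risks of every class satisfy a family of inequalities whose coefficients come from an urn problem. There are no other constraints: every bounded nonnegative solution is the array of minimax risks of some class of partial functions under a bounded loss. We then solve the urn problem. With $\alpha=u/m$ and $m$ large, transduction from iid data is easier than induction by a factor of at most
$$\inf_{\lambda>0}\frac{e^{\lambda}-e^{-\alpha\lambda}}{\lambda},$$
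and ordinary binary VC classes attain this factor for all $\alpha$ at once.

Three consequences follow. First, the largest advantage of transduction is $2$ when $u=m$, and $e$ when $u$ is unlimited. Second, as long as $u\le m$, an unlabeled example can be worth as much as a labeled one. Third, at learning rate $m^{-a}$ with $0<a<1$, unlabeled data can divide the number of labels by $e/a$, and by no more.

## 1. Introduction

In *transductive learning* (Vapnik, 1998), the test inputs are available during training. In *inductive learning*, each test input must be labeled without seeing the others. How much easier is the first task?

Tolstikhin and Lopez-Paz (2016) proved that transductive classification of a class of VC dimension $d$ has minimax risk $\Omega(d/m)$. Supervised learners achieve $O(d/m)$, so they concluded that unlabeled data are of no significant help in general. Orders of magnitude, however, cannot tell whether $m$ unlabeled examples are worthless or as good as $m$ more labels, since doubling the labels also changes the risk by only a constant factor. To decide this, the two minimax values must be compared exactly, and for the same class.

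This paper makes that comparison in three steps. First, we characterize how the minimax risk can depend on $(m,u)$, exactly and at all sample sizes. Second, we compute the largest gain over induction that the characterization permits. Third, we construct binary classes that attain it. No assumption links the input distribution to the labels.

Section 2 defines the problem and reviews earlier work. Section 3 states the results, Section 4 draws their consequences, and Section 5 lists what remains open. Table 1 gives the resulting gains.

| $\alpha=u/m$ | $\alpha\le1$ | $2$ | $3$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|
| Setting I (fixed population) | $1+\alpha$ | 2.25 | 2.37 | 2.49 | $e$ |
| Setting II (iid), semi-supervised learning | $1+\alpha$ | 2.52 | 2.66 | 2.71 | $e$ |

*Table 1: The largest ratio of inductive to transductive minimax risk over binary classes, as $m\to\infty$ (Corollary 6).*

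## 2. Formal problem definition and assumptions

Let $\mathcal X$ be an input space, $\mathcal Y$ a label space, and $\ell$ a bounded nonnegative loss on $\mathcal Y\times\mathcal Y$ with $\ell(y,y)=0$. A *class* $\mathcal H$ is a set of functions from subsets of $\mathcal X$ to $\mathcal Y$. We thus allow partial functions, as in Alon et al. (2021). A *binary class* is a class in the usual sense: its functions are defined on all of $\mathcal X$, the labels are $\{0,1\}$, and the loss is the zero-one loss.

Put $N=m+u$. An *instance* consists of a target $h\in\mathcal H$ and a way of generating examples $Z_i=(X_i,Y_i)$, $i\le N$, with $X_i$ in the domain of $h$ and $Y_i=h(X_i)$. We use Vapnik's two settings.

- **Setting I.** A fixed population of $N$ examples, possibly with repetitions, is put in uniformly random order.
- **Setting II.** The inputs are drawn iid from an arbitrary marginal distribution.

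The learner sees $Z_1,\dots,Z_m$ and $X_{m+1},\dots,X_N$, and predicts the missing labels. For $S\in\{\mathrm I,\mathrm{II}\}$, the minimax risk is
$$\mathcal M^S_{m,u}(\mathcal H)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,\frac1u\sum_{i>m}\ell(\hat Y_i,Y_i).$$

We will use four elementary facts.

1. The value does not change if only $Y_N$ has to be predicted. Indeed, the examples are exchangeable, so a learner can swap the last position with any test position, fixed or random.
2. Hence $\mathcal M^{\mathrm{II}}_{m,1}$ is the supervised minimax risk $\mathcal M^{\mathrm{SL}}_m$, and $\mathcal M^{\mathrm{II}}_{m,u+1}$ is the semi-supervised minimax risk with $u$ unlabeled examples.
3. $\mathcal M^{\mathrm{II}}_{m,u}\le\mathcal M^{\mathrm I}_{m,u}$, because an iid sample is a random population in random order.
4. Both values are nonincreasing in $u$, because a learner predicting $Y_N$ may ignore other test inputs.

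In Setting II we also allow $u=\infty$. The learner is then given the marginal itself and predicts the label of one fresh input. Fact 4 still holds, since this learner can sample its own unlabeled data.

**Assumptions.** Learners may be randomized and improper. We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. The constants in $O(\cdot)$ are universal.

### 2.1 Prior art

For a binary class of VC dimension $d$, the one-inclusion algorithm of Haussler, Littlestone and Warmuth (1994) gives
$$\mathcal M^{\mathrm I}_{m,1}(\mathcal H)\le \frac d{m+1}.\tag{1}$$
Li, Long and Srinivasan (2001) showed that, for some classes, no supervised learner improves the constant. Tolstikhin and Lopez-Paz (2016) proved the transductive lower bounds $(d-1)/(16m)$ in Setting I, for $u\ge m$, and roughly $(d-1)/(2em)$ in Setting II.

The closest result is due to Asilis et al. (2025), who proved $\mathcal M^{\mathrm{SL}}_m\le e\,\mathcal M^{\mathrm{II}}_{m,\infty}$ for bounded losses. The underlying device, also used by Daniely and Shalev-Shwartz (2014), is to run a learner on the uniform distribution over a sample. Our Theorem 1 extends this resampling argument. To our knowledge, it was not known whether the factor $e$ can be attained, or what replaces it for finite $u$.

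Ben-David, Lu and Pál (2008) found that knowing the marginal saves about a factor $2$ in labels for thresholds. Larger gains are known when the distributions are restricted or the comparison is made marginal by marginal (Darnstädt et al., 2013; Golovnev et al., 2019; Göpfert et al., 2019). Dughmi and Pour (2026) give a recent account. Here, both learners face all marginals.

## 3. Main results

### 3.1 The relations between minimax values

An *urn* generates a sequence of colors $I_1,\dots,I_N$. In Setting I, it permutes a fixed sequence uniformly at random. In Setting II, it draws iid from a finitely supported distribution. For integers $0\le k<n$, let $E_{k,n}$ be the event that

- $I_N$ does not occur among $I_1,\dots,I_m$;
- $I_1,\dots,I_m$ contain at most $k$ distinct colors; and
- $I_1,\dots,I_N$ contain at most $n$ distinct colors.

Define
$$V^S_{k,n}(m,u)=\sup_{\text{urns}}\mathbb P(E_{k,n}),\qquad V^S_n(m,u)=V^S_{n-1,n}(m,u).$$
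For $k=n-1$, the second condition follows from the other two. For $u=\infty$, we take $m+1$ draws and allow only urns supported on at most $n$ colors.

**Theorem 1.** *For every class, both settings, and all $m\ge0$, $u\ge1$ and $0\le k<n$,*
$$\mathcal M^S_{m,u}(\mathcal H)\ \ge\ V^S_{k,n}(m,u)\,\mathcal M^S_{k,n-k}(\mathcal H).\tag{2}$$
*In particular, $\mathcal M^S_{m,u}(\mathcal H)\ge V^S_n(m,u)\,\mathcal M^{\mathrm{SL}}_{n-1}(\mathcal H)$.*

*Proof.* See Appendix A.1. ∎

The converse uses the secret sharing scheme of Shamir (1979). Secret sharing was used for a different question about transduction by Jafar, Asilis and Dughmi (2025).

**Theorem 2.** *For every bounded nonnegative array $(r_{k,n})_{0\le k<n}$, there are a class and a bounded loss such that, in both settings and for all $m,u$,*
$$\mathcal M^S_{m,u}(\mathcal H)=\sup_{k<n}\ r_{k,n}V^S_{k,n}(m,u).$$

*Proof.* See Appendix A.2. ∎

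Together, these theorems give a complete description of the possible minimax values.

**Corollary 3.**

1. *Fix a setting. A bounded nonnegative array indexed by finite $(m,u)$ is the array of minimax risks of some class and loss if and only if it satisfies (2).*
2. *For every class $\mathcal H$, there is a class $\mathcal H'$, with its own loss, that has the same supervised minimax risk at every sample size and satisfies*
$$\mathcal M^S_{m,u}(\mathcal H')=\sup_n V^S_n(m,u)\,\mathcal M^{\mathrm{SL}}_{n-1}(\mathcal H)\quad\text{for all }S,m,u.$$
*No class with these supervised risks has a smaller value at any $(S,m,u)$.*

*Proof.* Urns with many colors show that $V^S_{m,m+u}(m,u)=1$. For the first claim, necessity is Theorem 1. For sufficiency, apply Theorem 2 with $r_{k,n}$ equal to the entry at $(k,n-k)$.

For the second claim, take $r_{n-1,n}=\mathcal M^{\mathrm{SL}}_{n-1}(\mathcal H)$ and set the other entries to zero. At $S=\mathrm{II}$ and $u=1$, Theorem 1 bounds the supremum by $\mathcal M^{\mathrm{SL}}_m(\mathcal H)$, and $n=m+1$ attains this value. Minimality is again Theorem 1. ∎

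### 3.2 Solution of the urn problem

For $\alpha>0$, define
$$G_{\mathrm I}(\alpha)=\frac{1+\alpha}{1+\lfloor\alpha\rfloor}\Big(1+\frac1\alpha\Big)^{\lfloor\alpha\rfloor},\qquad G_{\mathrm{II}}(\alpha)=\inf_{\lambda>0}\frac{e^\lambda-e^{-\alpha\lambda}}{\lambda},$$
and put $G_{\mathrm{II}}(\infty)=e$. Both functions equal $1+\alpha$ for $\alpha\le1$. For $\alpha>1$, they satisfy $G_{\mathrm I}<G_{\mathrm{II}}<\min\{1+\alpha,e\}$ (Lemma 8).

**Theorem 4.** *In both settings and for all $m,u,n\ge1$,*
$$V^S_n(m,u)\le\frac{n+2\sqrt n}{m\,G_S(u/m)}.$$
*If $n\le m+1$, then also*
$$V^S_n(m,u)\ge\big(1-O(n^{-1/3})\big)\frac{n}{m\,G_S(u/m)}.$$

*Proof.* See Appendix B. ∎

### 3.3 Binary classes attaining the bound

The functions in Theorem 2 are partial, so every input that appears certifies something about the target. A binary class offers no such certificate, since the adversary may combine any target with any inputs. Nevertheless, the full gain survives.

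**Theorem 5.** *For all integers $d\ge2$ and $m_0\ge2d$, there is a binary class $\mathcal H$ on a finite set, of VC dimension at most $d+1$, with the following property. For all $2d\le m\le m_0$, all $u$, and both settings,*
$$\mathcal M^{\mathrm{SL}}_m(\mathcal H)=\big(1+O(d^{-1/3})\big)\frac dm,\qquad \mathcal M^S_{m,u}(\mathcal H)=\big(1+O(d^{-1/3})\big)\frac{d}{m\,G_S(u/m)}.$$

*Proof sketch.* The complete proof is in Appendix C.

*Step 1, a random code.* The classifiers are indicators of the graphs of $Q^d$ random words over an alphabet of size $Q$. Fewer than $d$ points of a graph look uniformly random. A supervised learner therefore needs about $d$ positive examples before it can recognize a new one.

*Step 2, pointers.* In any set of inputs of bounded size, each input can be made to point to at most one word, so that all but $d$ inputs on each graph point to that graph's word. The pointers are computed without labels.

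*Step 3, decoding.* Suppose the training and test inputs together contain noticeably more than $d$ distinct positive points. Then, with high probability, some training input points to the target. Otherwise the learner can fall back on memorization, whose errors are governed by the urn problem. ∎

**Corollary 6.** *As $m\to\infty$, uniformly in $u$,*
$$\sup_{\mathcal H}\frac{\mathcal M^{\mathrm{SL}}_m(\mathcal H)}{\mathcal M^S_{m,u}(\mathcal H)}=\big(1+O(m^{-1/3})\big)\,G_S(u/m).$$
*The supremum may be taken over all classes and losses with $\mathcal M_m^{\mathrm{SL}}>0$, or over the binary ones only.*

*Proof.* For the upper bound, use Theorems 1 and 4 with $n=m+1$. For the lower bound, use Theorem 5 with $d=\lfloor m/2\rfloor$ and $m_0=m$. ∎

## 4. Consequences of main results

### 4.1 Transduction can be $e$ times easier than induction

By Corollary 6, the factor $e$ of Asilis et al. (2025) cannot be improved, even for finite binary classes. A modest number of unlabeled examples gives most of it: with $u=5m$, the gain in Setting II is already $2.71$.

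The two settings also separate. For the classes of Theorem 5, they have the same risk to first order when $u\le m$. For any fixed $u/m>1$ and large $d$, Setting I is strictly harder.

### 4.2 An unlabeled example can be worth as much as a labeled one

For the classes of Theorem 5, with $u\le m$, $m\ge 2d$ and $m+u\le m_0$,
$$\mathcal M^S_{m,u}(\mathcal H)=\big(1+O(d^{-1/3})\big)\,\mathcal M^{\mathrm{SL}}_{m+u}(\mathcal H).$$
Thus half of the labels of a sample can be erased at no first-order cost in worst-case risk.

One half is the limit for any class whose supervised risk is asymptotically proportional to $1/m$. For such a class and fixed $\alpha=u/m>1$, Corollary 6 gives
$$\mathcal M^S_{m,u}\ge(1-o(1))\,\frac{1+\alpha}{G_S(\alpha)}\,\mathcal M^{\mathrm{SL}}_{m+u},$$
and the fraction exceeds one.

### 4.3 Slower rates allow arbitrarily large savings in labels

**Corollary 7.** *Suppose $\mathcal M^{\mathrm{SL}}_m(\mathcal H)\sim c\,m^{-a}$, with $c>0$ and $0<a<1$. Then*
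$$\mathcal M^{\mathrm{II}}_{m,\infty}(\mathcal H)\ge(1-o(1))\,c\,(em/a)^{-a}.$$
*The class $\mathcal H'$ of Corollary 3 attains this bound asymptotically.*

*Proof.* For the lower bound, use Theorem 1 with the uniform urn on $n=\lceil m/a\rceil$ colors. It gives $V^{\mathrm{II}}_n(m,\infty)\ge(1-1/n)^m\to e^{-a}$.

For the upper bound, consider the function equal to $xe^{-mx}$ on $[0,1/m]$ and constant afterwards. It is concave and dominates $x(1-x)^m$. By Jensen's inequality, $V_n^{\mathrm{II}}(m,\infty)$ is at most $n/(em)$ for $n\le m$, and at most $e^{-m/n}$ for $n\ge m$. Insert these bounds in Corollary 3. Bounded values of $n$ contribute $o(m^{-a})$. The other values contribute at most
$$(c+o(1))\,m^{-a}\max_{s\ge1}s^{-a}e^{-1/s}=(c+o(1))\,m^{-a}(a/e)^a.\qquad∎$$

Hence $m$ labels and the marginal can do the work of $em/a$ labels. Every exponent $a\in(0,1)$ occurs. To see this, take $r_{n-1,n}=n^{-a}$ in Theorem 2, with the other entries zero. Exchangeability gives $V^{\mathrm{II}}_n(m,1)\le\min\{1,n/(m+1)\}$, so $\mathcal M^{\mathrm{SL}}_m=(m+1)^{-a}$.

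## 5. Conclusion

Across all classes and bounded losses, the resampling inequalities (2) are the only constraints on realizable minimax risks. They limit the advantage of transduction to $G_{\mathrm I}(u/m)$ or $G_{\mathrm{II}}(u/m)$, and binary classes attain both limits.

Two questions remain open. First, the range of $m$ in Theorem 5 is arbitrarily long but finite. How large can the gain be for one fixed binary class as $m\to\infty$? Second, we treated expected risks only. What are the exact relations between minimax probabilities of error?

## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.
- S. Ben-David, T. Lu, D. Pál. Does unlabeled data provably help? *COLT*, 2008.
- D. Berend, A. Kontorovich. The missing mass problem. *Statistics & Probability Letters*, 2012.
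- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- M. Darnstädt, H. U. Simon, B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.
- S. Dughmi, A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.
- A. Golovnev, D. Pál, B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.
- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- S. Jafar, J. Asilis, S. Dughmi. Local regularizers are not transductive learners. *COLT*, 2025.
- Y. Li, P. Long, A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 2001.
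- A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
- S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. *Journal of the AMS*, 1988.
- I. Tolstikhin, D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

## Appendix A. Proofs of the relations between minimax values

### A.1 Proof of Theorem 1

Let $A$ predict the last label in the $(m,u)$ problem, with worst-case risk $R$. Fix an urn for which $E=E_{k,n}$ has positive probability, and let $\Gamma$ be its set of colors. In Setting I, this forces $|\Gamma|\le n$.

We build a learner $B$ for the $(k,n-k)$ problem, whose examples we call $Z'_1,\dots,Z'_n$.

1. Draw $I=(I_1,\dots,I_N)$ from the urn, conditioned on $E$.
2. Choose, as a function of $I$, an injection $\tau$ from the colors that occur into $\{1,\dots,n\}$. It must send $I_1,\dots,I_m$ into $\{1,\dots,k\}$ and $I_N$ to $n$. The definition of $E$ makes this possible.
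3. Run $A$ on $Z'_{\tau(I_1)},\dots,Z'_{\tau(I_N)}$ and return its prediction. All the labels that $A$ needs are available.

Fix an instance of the $(k,n-k)$ problem. Independently of the urn, assign an example $\zeta(c)$ to each color $c\in\Gamma$. In Setting II, draw these examples iid from the instance. In Setting I, draw them without replacement from its population.

Given $\zeta$, and with $I$ not conditioned on $E$, the sequence $\zeta(I_1),\dots,\zeta(I_N)$ is an instance of the $(m,u)$ problem in the same setting. So the loss $\Lambda$ of $A$ on this sequence satisfies $\mathbb E\Lambda\le R$.

Given $I\in E$, this sequence has the same law as the one in step 3. The risk of $B$ is therefore $\mathbb E[\Lambda\mid E]\le R/\mathbb P(E)$. Optimizing over $A$ and the urn proves (2).

If $u=\infty$, then $|\Gamma|\le n$ and we define $\tau$ on all of $\Gamma$. Learner $B$ gives $A$ the marginal $\sum_c\pi_c\delta_{X'_{\tau(c)}}$, where $\pi$ is the distribution of the urn. The analysis is unchanged.

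The last claim of the theorem follows from Facts 2 and 3. ∎

### A.2 Proof of Theorem 2

**Construction.** The class is a union of pieces on disjoint domains, one for each triple $0\le k<n<L$. Fix a triple and write $r=r_{k,n}$. Let $\mathbb F$ be the field with $2^L$ elements, identified as a set with $\{0,1\}^L$. Choose distinct $a_1,\dots,a_L\in\mathbb F$.

Consider all pairs of polynomials over $\mathbb F$ of the form
$$f(t)=st^n+(\text{lower terms}),\qquad g(t)=st^k+(\text{lower terms}),$$
with a common coefficient $s=(s_1,\dots,s_L)$, possibly zero. Each pair defines a function on the $L$ inputs $(i,f(a_i))$ by
$$h_{f,g}\big(i,f(a_i)\big)=\big(2rs_i,\ g(a_i)\big).$$
The loss is the absolute difference of first coordinates. The label space also contains a label with first coordinate $r$.

**Upper bound.** Any input identifies the piece. If the learner sees more than $n$ distinct inputs, or a marginal with more than $n$ atoms, it interpolates $f$. If it sees more than $k$ distinct training inputs, it interpolates $g$. In both cases it knows $s$ and incurs no loss. If the query occurs in the training set, it copies the label.

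In the remaining case it predicts $r$ and loses $r$. This case is the event $E_{k,n}$ for the urn whose colors are the inputs. So the risk is at most $rV^S_{k,n}(m,u)$.

**Lower bound.** Consider the $(k,n-k)$ problem in Setting II. Choose $(f,g)$ uniformly, and use the uniform marginal on the domain of $h_{f,g}$.

The learner sees $f$ at no more than $n$ points and $g$ at no more than $k$ points. Given $s$ and the sampled indices, these values are independent and uniform, by interpolation. They therefore reveal nothing about $s$.

With probability at least $1-k/L$, the query index $i$ is not a training index. Then $s_i$ is a fair coin given the learner's data, and every prediction has expected loss at least $r$. Letting $L\to\infty$ gives
$$\mathcal M^{\mathrm I}_{k,n-k}\ge\mathcal M^{\mathrm{II}}_{k,n-k}\ge r_{k,n}.$$
Theorem 1 now gives the matching lower bound at every $(m,u)$. ∎

## Appendix B. Proof of Theorem 4

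Write $\alpha=u/m$, $p=m/N$, $b(j)=jp(1-p)^{j-1}$ and $E=E_{n-1,n}$. Call $I_N$ *new* if it does not occur among $I_1,\dots,I_m$. In the lower bounds we may assume that $n$, and hence $m$, is large.

### B.1 Setting I

By Lemmas 8 and 9, a color of multiplicity $j$ contributes at most $b(j)/m\le1/(mG_{\mathrm I})$ to the probability that $I_N$ is new. An urn with $D$ colors therefore satisfies
$$\mathbb P(I_N\text{ is new})\le\frac{D}{m\,G_{\mathrm I}(\alpha)}\le\frac Dm.\tag{3}$$
Since $E$ requires $D\le n$, this proves the upper bound.

For the lower bound, give $n-1$ colors the multiplicity $j=1+\lfloor\alpha\rfloor$, and fill any remaining positions with one more color. This is possible because $(n-1)j\le N$. Then
$$\mathbb P(E)\ge\frac{(n-1)j}{N}\prod_{i=1}^{j-1}\frac{u-i}{N-i}=\frac{(n-1)\,b(j)}m\prod_{i=1}^{j-1}\Big(1-\frac{im}{u(N-i)}\Big).$$
Here $i\le\alpha$, so the last product is at least $1-\alpha/(N-\alpha)\ge1-1/(m-1)$. Finally, $b(j)=1/G_{\mathrm I}(\alpha)$.

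### B.2 Setting II, upper bound

Let $\pi$ be the distribution of the urn, $D$ the number of distinct colors drawn, and $\mu=\mathbb ED$. The definition of $G_{\mathrm{II}}$, applied with $\lambda=m\pi_c$, gives
$$\mathbb P(E)\le\sum_c\pi_ce^{-m\pi_c}\le\frac1{mG_{\mathrm{II}}}\sum_c\big(1-e^{-N\pi_c}\big)\le\frac{\mu}{mG_{\mathrm{II}}}.$$
This suffices when $\mu\le n+2\sqrt n$.

Otherwise, condition on the multiset of draws and apply (3). Lemma 10 and Chebyshev's inequality give
$$\mathbb P(E)\le\frac nm\,\mathbb P(D\le n)\le\frac nm\cdot\frac{\mu}{(\mu-n)^2}\le\frac{n+2\sqrt n}{4m}.$$
The claim follows because $G_{\mathrm{II}}\le e<4$.

### B.3 Setting II, lower bound

By Lemma 8, we can choose $\lambda>0$ such that, with $\rho=1-e^{-(1+\alpha)\lambda}$,
$$\lambda\le\rho\qquad\text{and}\qquad \rho e^\lambda/\lambda\le(1+1/n)\,G_{\mathrm{II}}(\alpha).$$
Let $n'=n-n^{2/3}$ and $s=\lfloor n'/\rho\rfloor$. Take $s$ *light* colors of probability $\lambda/m$ each, and put the remaining probability on one more color. This is possible because $s\lambda\le n'\le m$.

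The probability that $I_N$ is light and new is
$$\frac{s\lambda}m\Big(1-\frac\lambda m\Big)^m\ge\frac{(n'-1)\lambda e^{-\lambda}}{m\rho}\Big(1-\frac1m\Big)\ge\big(1-O(n^{-1/3})\big)\frac n{mG_{\mathrm{II}}}.$$

Condition on $I_N$ being a particular light color and being new. The other draws remain independent, and each equals any given other light color with probability at most $\lambda/(m-1)$. That color thus appears with probability at most
$$1-e^{-N\lambda/(m-2)}\le\frac{m}{m-2}\,\rho.$$
So the number of other light colors that appear has mean at most $n'+3$. By Lemma 10 and Chebyshev's inequality, it exceeds $n-2$ with probability $O(n^{-1/3})$. When it does not, $E$ holds.

### B.4 Known marginal

For $u=\infty$, the urn problem is that of maximizing the expected missing mass (Berend and Kontorovich, 2012). Each color contributes $\pi_c(1-\pi_c)^m\le1/(em)$. Conversely, $n-1$ colors of probability $1/m$ together contribute $\frac{n-1}m(1-1/m)^m$. ∎

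## Appendix C. Proof of Theorem 5

### C.1 The class

Set $N_0=\lceil(1+2d^{1/3})m_0\rceil$ and $L=3d^2m_0$. For an integer $Q$, let $\mathcal X=[L]\times[Q]$. Draw $Q^d$ words independently and uniformly from $[Q]^L$, keeping them indexed by their draw. The graph of a word $c$ is $B_c=\{(i,c_i):i\in[L]\}$. The class $\mathcal H$ consists of the indicators of these graphs.

We claim that the following properties hold with probability tending to one as $Q\to\infty$.

- **Uniformity.** On any set of at most $d-1$ coordinates, a word chosen uniformly from the code is within total variation $1/(3m_0)$ of uniform.
- **Pointers.** For every $T\subseteq\mathcal X$ with $|T|\le N_0$, each point of $T$ can be made to point to at most one word so that, for every word $c$, all but at most $d$ points of $B_c\cap T$ point to $c$.

On a fixed set of $d-1$ coordinates, the code is a sample of size $Q^d$ from the uniform distribution on $Q^{d-1}$ patterns. By Cauchy–Schwarz, its expected total variation from uniform is at most $Q^{-1/2}$. The number of coordinate sets does not depend on $Q$, so uniformity follows.

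For the pointers, we use a first-moment count familiar from sparse random graphs (Shelah and Spencer, 1988). Each word $c$ needs $(|B_c\cap T|-d)_+$ points of $B_c\cap T$ for itself. If these demands cannot be met, Hall's theorem gives $t$ words with positive demands whose total demand exceeds the number $v$ of points of $T$ that they cover. We may assume $t\le N_0+1$, since any $N_0+1$ such words already have this property.

There are then at least $v+dt+1$ incidences between these $v$ points and $t$ words. Distinct incidences either prescribe distinct letters of the code or are incompatible. So the expected number of such configurations is at most
$$\sum_{v\le N_0}\ \sum_{t\le N_0+1}(LQ)^v\,Q^{dt}\,2^{vt}\,Q^{-(v+dt+1)}.$$
This is $1/Q$ times a quantity independent of $Q$, which proves the claim.

Fix a code with both properties and with $Q\ge3m_0(m_0+1)$. Also fix a system of pointers for each $T$.

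If a set $T$ of $d+2$ points were shattered, one word would need two pointers and $d+2$ other words would need one each. Only $d+2$ pointers exist, so the VC dimension is at most $d+1$. By (1) and Facts 3 and 4,
$$\mathcal M^S_{m,u}(\mathcal H)\le\frac{d+1}{m+1}\quad\text{for all }S,u.\tag{4}$$

### C.2 Lower bounds

Let $\epsilon=(d-d^{2/3})/m$, so that $\epsilon\le1/2$. Choose the target word $c$ uniformly from the code. Generate each input from the uniform distribution on $B_c$ with probability $\epsilon$, and from the uniform distribution on $\mathcal X$ otherwise. Let $\xi_i$ indicate the first choice for the $i$th input, $i\le m+1$.

Compare this with an ideal experiment, in which the inputs are iid uniform on $\mathcal X$, independent of $\xi$, and the labels are $\xi$.

Condition on a vector $\xi$ with at most $d-1$ ones. The first coordinates of the inputs have the same law in both experiments. The draws from $B_c$ have distinct first coordinates except with probability $d^2/L$, and then uniformity applies to their second coordinates. Each other draw lands on $B_c$ with probability $1/Q$. So the two experiments differ in total variation by at most
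$$\frac{d^2}L+\frac1{3m_0}+\frac{m+1}Q\le\frac1{m_0}.$$

In the ideal experiment, the test label is Bernoulli$(\epsilon)$ and independent of everything the learner sees. Hence
$$\mathcal M^{\mathrm{SL}}_m(\mathcal H)\ge\epsilon\,\mathbb P\big(\mathrm{Bin}(m,\epsilon)\le d-2\big)-\frac1{m_0}\ge\big(1-O(d^{-1/3})\big)\frac dm,$$
by Chebyshev's inequality. With (4), this proves the supervised estimate. Theorems 1 and 4, applied with $n=m+1$, then give the transductive lower bounds.

### C.3 Upper bounds

First suppose that $d^{-1/3}\le\alpha\le2d^{1/3}$, where $\alpha=u/m$. Then $N\le N_0$. Write $p=m/N$.

**The learner.** Let $T$ be the set of all training and test inputs, and take its pointers.

1. If some positive training input points to a word consistent with the whole training set, predict with such a word.
2. Otherwise, predict $1$ exactly on the positive training inputs.

Condition on the unordered population. This fixes $T$ and the pointers, and in both settings leaves a uniformly random order. Call a positive input *regular* if it points to the target. At most $d$ distinct positive inputs are not regular.

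**Errors in case 1.** The positive inputs point to a list of at most $d+1$ words, and this list does not depend on the order. A word that errs on $j$ members of the population is consistent with probability at most $e^{-pj}$, by Lemma 9.

Let $J$ be the largest number of errors of a consistent word in the list, or zero if there is none. Then $\mathbb P(J>z)\le\min\{1,(d+1)e^{-pz}\}$. Integrating, case 1 contributes at most
$$\frac{\mathbb EJ}u\le\frac{1+\log(d+1)}{pu}=\big(1+\log(d+1)\big)\Big(\frac1m+\frac1u\Big)\tag{5}$$
to the risk.

**Errors in case 2.** By symmetry, it suffices to consider $X_N$. An error requires that $X_N$ is positive and absent from the training set. Case 2 also requires that no regular input is in the training set, since the target is always consistent. Let $t=\lceil(\log d)/p\rceil$.

Suppose the population has more than $d+t$ distinct positive inputs. Then the number $W$ of members with a regular input exceeds $t$. By Lemma 9, an error at a regular input has probability at most $(W/u)(1-p)^W\le1/m$. An error at a given non-regular positive input of multiplicity $j$ has probability at most
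$$\frac ju(1-p)^{j+W}\le\frac{(1-p)^t}m\le\frac1{dm}.$$
Such populations therefore contribute at most $2/m$.

To handle the remaining populations, remove the conditioning. Give each positive input its own color, and give all negative inputs one common color. This defines an urn of the setting under consideration. An error in case 2, with at most $d+t$ distinct positive inputs, implies the event $E_{d+t,\,d+t+1}$. Its probability is at most $V^S_{d+t+1}(m,u)$.

**Combining the bounds.** In our range of $\alpha$, both $t$ and $m$ times the bound (5) are $O(d^{1/3}\log d)$. Theorem 4 gives
$$\mathcal M^S_{m,u}(\mathcal H)\le\frac{d+O(\sqrt d)}{m\,G_S(\alpha)}.\tag{6}$$

**Other values of $\alpha$.** If $\alpha<d^{-1/3}$, use (4) and $G_S(\alpha)=1+\alpha$.

If $\alpha>2d^{1/3}$, including $\alpha=\infty$, use Fact 4 and apply (6) at $\alpha'=\lceil d^{1/3}\rceil$. This suffices because
$$G_S(\alpha')\ge\Big(1+\frac1{\alpha'}\Big)^{\alpha'}\ge\frac e{1+1/\alpha'}\ge\frac{G_S(\alpha)}{1+d^{-1/3}}.\qquad∎$$

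## Appendix D. Auxiliary results

**Lemma 8.** *Let $0<\alpha<\infty$, $p=1/(1+\alpha)$ and $b(j)=jp(1-p)^{j-1}$.*

1. *$\max_{j\ge1}b(j)=b(1+\lfloor\alpha\rfloor)=1/G_{\mathrm I}(\alpha)\le1$.*
2. *The infimum defining $G_{\mathrm{II}}(\alpha)$ is unchanged by the restriction $\lambda\le1-e^{-(1+\alpha)\lambda}$.*
3. *If $\alpha\le1$, then $G_{\mathrm I}=G_{\mathrm{II}}=1+\alpha$. If $\alpha>1$, then $G_{\mathrm I}<G_{\mathrm{II}}<\min\{1+\alpha,e\}$.*

*Proof.* We have $b(j)=\mathbb P(\mathrm{Bin}(j,p)=1)$. The ratio $b(j+1)/b(j)=(1+1/j)/(1+1/\alpha)$ is at least one exactly when $j\le\alpha$. This proves the first claim.

The function
$$\phi(\lambda)=\frac{e^\lambda-e^{-\alpha\lambda}}\lambda=\int_{-\alpha}^1e^{\lambda z}\,dz$$
is convex, with $\phi(0)=1+\alpha$, $\phi'(0)=(1-\alpha^2)/2$ and $\phi(1)<e$.

If $\alpha\le1$, its infimum is approached as $\lambda\downarrow0$, and all small $\lambda$ satisfy the restriction. The value of $G_{\mathrm I}$ is immediate from its definition.

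If $\alpha>1$, the infimum is below $\min\{1+\alpha,e\}$ and is attained at some $\lambda>0$. The equation $\phi'(\lambda)=0$ reads
$$\lambda=\frac{1-e^{-(1+\alpha)\lambda}}{1+\alpha e^{-(1+\alpha)\lambda}},$$
so the restriction holds. Finally, let $K$ be Poisson with mean $(1+\alpha)\lambda$. Then $\lambda e^{-\lambda}=\mathbb E\,b(K)<\mathbb P(K\ge1)/G_{\mathrm I}$, which is the inequality $G_{\mathrm I}<\phi(\lambda)$. ∎

**Lemma 9.** *Put a population of size $N=m+u$ in uniformly random order, and let $p=m/N$. Any $j$ given members all land in test positions with probability at most $(1-p)^j$. The probability that, in addition, the last position holds one of $j'$ specified members among them is at most $(j'/u)(1-p)^j$. For $j'=j$, this bound equals $b(j)/m\le1/m$.*

*Proof.* For $j\le u$, the first probability is $\prod_{i=0}^{j-1}(u-i)/(N-i)\le(u/N)^j$. For $j>u$, it is zero. Given the test set, each of its members is last with probability $1/u$. The final identity uses $(1-p)/u=p/m$. ∎

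**Lemma 10.** *For independent draws, not necessarily identically distributed, the number of colors from a given set that appear has variance at most its mean.*

*Proof.* Suppose two colors have probabilities $x_i$ and $y_i$ in draw $i$. Both are absent with probability $\prod_i(1-x_i-y_i)\le\prod_i(1-x_i)\prod_i(1-y_i)$. So the indicators of appearance have nonpositive covariances, and each has variance at most its mean. ∎
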